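\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]

\title{Curvature and the Fuller Phenomenon in Time--Fuel Pareto Optimal Control on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\begin{small}
{\bf Abstract}\quad
A particle on a complete Riemannian manifold, subject to no force other than a thrust of bounded norm, is steered between prescribed positions and velocities. The two objectives are the duration of the transfer and the fuel it uses. We prove that the sign of the sectional curvature decides the structure of the Pareto optimal controls. If the curvature is nonpositive, every Pareto optimal value is attained by a control that switches the engine at most twice. If a single tangent plane has positive curvature, there is a nonempty open set of boundary states and terminal times for which the Pareto optimal control is unique and switches infinitely often. Thus the absence of the Fuller phenomenon in this problem characterizes nonpositive curvature.
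\\[3mm]
{\bf Keywords}\quad multi-objective optimal control, Pareto optimal solution, sectional curvature, Fuller phenomenon, second-order sufficient condition
\\[3mm]
{\bf MSC (2020)}\quad 49K15, 49K30, 53C20, 70Q05, 90C29
\end{small}
\end{quote}

\section{Introduction}

Throughout, $(M,g)$ is a smooth, connected, complete Riemannian manifold of dimension $n\ge2$, with Levi-Civita connection $\nabla$ and distance $\rho$. A point $z=(x,v)$ of $TM$ is called a state. Fix a thrust bound $a>0$. For $z_0,z_1\in TM$, consider the following problem with free terminal time.
\begin{description}
\item[$(TF)$] Minimize the pair $(T,F(u))$, where $F(u)=\int_0^T|u(t)|\,dt$, subject to $T>0$ and
\begin{equation}\label{sys}
\dot x=v,\quad \nabla_tv=u,\quad |u|\le a\quad\text{a.e. on }[0,T],\qquad z(0)=z_0,\quad z(T)=z_1.
\end{equation}
\end{description}
Here $z(\cdot)=(x(\cdot),v(\cdot))$ is Lipschitz and $u(t)\in T_{x(t)}M$ is measurable. We call $F(u)$ the fuel.

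\begin{definition}
A triple $(u,x,T)$ satisfying (\ref{sys}) is an \emph{admissible solution} with \emph{data} $(z_0,z_1,T)$. It is \emph{weak Pareto optimal} if no admissible solution $(u',x',T')$ joining the same states has $T'<T$ and $F(u')<F(u)$. It is \emph{Pareto optimal} if none has $T'\le T$ and $F(u')\le F(u)$ with at least one inequality strict. In the latter case $(T,F(u))$ is a \emph{Pareto optimal value}.
\end{definition}

Deng \cite{D}, building on \cite{DZ}, derived second-order necessary conditions for multi-objective control problems on Riemannian manifolds. They contain the curvature tensor, which suggests that curvature influences Pareto optimal solutions. In that setting, however, the dynamics and the costs are given independently of the metric, and the complete second-order expression is the same for all metrics (see Remark \ref{inv}). A real influence has to be sought in problems where the metric enters the dynamics, as the kinetic energy does in mechanics. Problem $(TF)$ is the basic multi-objective problem of this kind. Which property of its solutions does curvature decide?

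We show that it decides the number of switchings, and that only two cases occur. Under nonpositive sectional curvature, two switchings suffice to attain every Pareto optimal value (Theorem \ref{neg}). For \emph{every other} complete metric, infinitely many are needed on a nonempty open set of data (Theorem \ref{pos}). No genericity, analyticity or compactness is assumed, and optimality is global.

Optimal controls with infinitely many switchings, called chattering controls, were discovered by Fuller \cite{Fu}. Kupka \cite{K} and Zelikin and Borisov \cite{ZB} proved that chattering \emph{extremals} are structurally stable, and \cite{ZB} also establishes their optimality in a number of problems. Passing from extremals to minimizers is a separate difficulty; see \cite[Section 1.1]{BS}. Fuel minimization has mostly been studied in flat space with a potential. In a uniform field, the bound of two switchings is classical \cite{L}. In the two-body problem, Robbins \cite{R} found singular arcs of order two, and the associated chattering was studied in \cite{M,ZB}. The closest work is that of Chen, Caillau and Chitour \cite{CCC}. They compute these singular arcs for a general potential and prove sufficient conditions for extremals with finitely many regular switchings. Sufficient conditions for singular arcs of order one with an $L^1$ cost are given in \cite{CP,ABM}. To our knowledge, the Fuller phenomenon has not previously been shown to be equivalent to a curvature condition.

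Theorem \ref{neg} is a short extension of the classical argument. The proof of Theorem \ref{pos} meets two difficulties. The first is that chattering requires a singular point at which two inequalities hold, and these involve $\nabla R$ and $\nabla^2R$, on which we have no information. We find such a point by maximizing a weighted curvature along a geodesic (Proposition \ref{exist}), in the manner of the cutoff arguments of geometric analysis. The second is that the second variation along a singular arc is so degenerate that cubic terms in the velocity could outweigh it. We use moving Fermi coordinates in which these terms vanish identically, followed by a substitution of Goh's type \cite{G} (Theorem \ref{suf}). The existence of chattering extremals near a suitable singular point is known from \cite{ZB}; we give a short proof with the uniformity that we need.

Section \ref{main} states the results and gives examples. Section \ref{proofs} contains the proofs. Section \ref{app} contains a lemma on a fourth-order differential inequality and the remark on the curvature term of \cite{D}.

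\section{Main results}\label{main}

\subsection{Notations}

We write $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$ and $R(X,Y,Z,W)=\langle R(X,Y)Z,W\rangle$. For orthonormal $X,Y$, the sectional curvature is then $R(X,Y,Y,X)$. We put $t_+=\max\{t,0\}$.

Let $\mathcal E$ be the manifold of quadruples $\zeta=(x,v,p,w)$ with $x\in M$, $v,p,w\in T_xM$ and $p\ne0$. An \emph{extremal} is a Lipschitz curve in $\mathcal E$ that satisfies, for some measurable $\alpha(t)\in[0,a]$ and almost everywhere,
\begin{gather}
\dot x=v,\qquad \nabla_tv=\alpha\frac p{|p|},\qquad \nabla_tp=w,\qquad \nabla_tw=-R(p,v)v,\label{ext}\\
\alpha=a\ \text{ if }|p|>1,\qquad \alpha=0\ \text{ if }|p|<1.\label{law}
\end{gather}
Its control is $u=\alpha p/|p|$. The field $p$ is Lawden's primer vector \cite{L}. Define functions on $\mathcal E$ by
\begin{align*}
s_0&=\tfrac12(|p|^2-1),\qquad s_1=\langle p,w\rangle,\qquad s_2=|w|^2-R(p,v,v,p),\\
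s_3&=-4R(p,v,v,w)-(\nabla_vR)(p,v,v,p),\\
A&=4|R(p,v)v|^2-4R(w,v,v,w)-6(\nabla_vR)(p,v,v,w)-(\nabla^2_{v,v}R)(p,v,v,p),\\
B&=|p|^{-1}\big[(\nabla_pR)(p,v,v,p)-4R(p,v,w,p)\big],\\
\mu&=a(|p|-1)_+-\langle v,w\rangle .
\end{align*}
Differentiate along (\ref{ext}). Since $\nabla_tv$ is a multiple of $p$, and $R$ and $\nabla_vR$ are antisymmetric in their first two and in their last two arguments, we get
\begin{equation}\label{chain}
\dot s_0=s_1,\qquad \dot s_1=s_2,\qquad \dot s_2=s_3,\qquad \dot s_3=A-B\alpha .
\end{equation}
Thus $B>0$ is the strict Kelley condition for singular arcs of order two \cite{KKM}. The function $\mu$ is the maximized Hamiltonian. It is the weight of time when fuel has weight one.

\begin{definition}\label{types}
Let $(u,x,T)$ be an admissible solution, with $u$ considered up to null sets.

(i) It is of \emph{burn--coast--burn type} if there are $0\le t_1\le t_2\le T$ such that $u=0$ on $(t_1,t_2)$ and $|u|=a$ elsewhere.

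(ii) It is of \emph{Fuller type} if there are $0<t_1<t_2<T$ with the following properties. On $(t_1,t_2)$, the control is smooth and $0<|u|<a$. Elsewhere $|u|$ takes only the values $0$ and $a$. For small $\varepsilon>0$, the number of switchings of $|u|$ in each of $[0,t_1-\varepsilon]$ and $[t_2+\varepsilon,T]$ lies between two positive constant multiples of $\log(1/\varepsilon)$.
\end{definition}

\subsection{The curvature dichotomy for problem $(TF)$}

\begin{theorem}\label{neg}
Assume that $M$ has nonpositive sectional curvature.

(i) If an admissible solution with data $(z_0,z_1,T)$ exists, then the least fuel for these data is attained by a solution of burn--coast--burn type. In particular, so is every Pareto optimal value of $(TF)$.

(ii) If the sectional curvature is negative, then every Pareto optimal solution is of burn--coast--burn type or moves along a single geodesic.
\end{theorem}

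\begin{theorem}\label{pos}
Assume that some plane in $T_{x_0}M$ has sectional curvature $k_0>0$. Then there is a nonempty open set $\mathcal O\subset TM\times TM\times(0,\infty)$ such that, for every $(z_0,z_1,T)\in\mathcal O$, problem $(TF)$ has exactly one weak Pareto optimal solution with terminal time $T$. This solution is Pareto optimal and of Fuller type, and it stays within distance $3/\sqrt{k_0}$ of $x_0$.
\end{theorem}

The two theorems immediately give the following characterization.

\begin{corollary}
For a complete Riemannian manifold and any $a>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] The sectional curvature is nonpositive.
\item[(b)] For all $z_0,z_1$, every Pareto optimal value of $(TF)$ is attained by a solution of burn--coast--burn type.
\item[(c)] For all $z_0,z_1$, every Pareto optimal value of $(TF)$ is attained by a solution for which $|u|$ has finitely many discontinuities.
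\end{enumerate}
\end{corollary}

\subsection{A second-order sufficient condition}

Optimality in Theorem \ref{pos} comes from the next estimate, which assumes nothing about the switching structure of the extremal.

\begin{theorem}\label{suf}
Let $\zeta_*\in\mathcal E$ satisfy $B(\zeta_*)>0$ and $\mu(\zeta_*)>0$. There are a neighborhood $\mathcal N$ of $\zeta_*$ and constants $T_0,c>0$ with the following property. Let $\bar\zeta=(\bar x,\bar v,p,w):[0,T]\to\mathcal N$ be an extremal with control $\bar u$ and $T\le T_0$. Then every admissible solution $(u,x,T')$ that joins the same two states and has $T'\le T$ satisfies
\begin{equation}\label{growth}
F(u)\ge F(\bar u)+c\,(T-T')+c\int_0^{T'}\rho\big(x(t),\bar x(t)\big)^2dt .
\end{equation}
In particular, $(\bar u,\bar x,T)$ is Pareto optimal.
\end{theorem}

We apply it near points of the following kind.

\begin{definition}
A point of $\mathcal E$ is a \emph{Fuller point} if
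\[
s_0=s_1=s_2=s_3=0,\qquad 0<A<aB,\qquad \mu>0 .
\]
\end{definition}

\begin{example}
(i) On the unit sphere, $s_0=s_1=0$ gives $s_3=-4\mu\langle p,v\rangle$. Where all the $s_i$ vanish and $\mu>0$, one finds $A=4\mu^2$ and $B=4\mu$. Hence the Fuller points are given by
\[
|p|=1,\qquad p\perp v,\qquad p\perp w,\qquad |v|=|w|,\qquad 0<-\langle v,w\rangle<a .
\]
On $S^2$ this forces $w=-v$. The smooth middle arcs are then arcs of circles of geodesic curvature $1$, traversed at a constant speed below $\sqrt a$.

(ii) The surface $x_3=\ln(1+x_1^2+x_2^2)$ considered in \cite{D} has curvature $4$ at the origin. So Pareto optimal solutions of Fuller type occur within distance $3/2$ of that point.

(iii) Topology alone can force chattering. If the universal cover of $M$ is not diffeomorphic to $\mathbb R^n$, then Theorem \ref{pos} applies to every complete metric, by the Cartan--Hadamard theorem. This covers a rigid body, $M=SO(3)$, with any inertia tensor and with torque measured in the dual norm. On a torus, the theorem applies to every metric that is not flat \cite{LY}.
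\end{example}

\begin{rem}
By (\ref{growth}), the solutions in Theorem \ref{pos} remain Pareto optimal when any further objectives are appended to $(T,F)$. The set $\mathcal O$ that we construct consists of short transfers. In the presence of positive curvature we make no assertion about the other data.
\end{rem}

\section{Proofs of the main results}\label{proofs}

\subsection{Preliminaries}

We use the following compactness property. Take admissible solutions $(u_j,x_j,T_j)$ whose data converge to $(z_0,z_1,T)$ with $T>0$, and extend them by the zero control to a common interval. Their speeds are bounded, so by completeness they stay in a compact set. Along a subsequence, $(x_j,v_j)$ converges uniformly and $u_j$ converges weakly$^*$ in charts. By convexity of the norm, the limit is an admissible solution with data $(z_0,z_1,T)$, and $\int\omega|u|\,dt$ is lower semicontinuous for every continuous $\omega>0$. In particular, for fixed data, this integral attains its minimum as soon as one admissible solution exists.

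\begin{lem}\label{pmp}
Let $\omega:[0,T]\to(0,\infty)$ be smooth, and let $(u,x,T)$ minimize $\int_0^T\omega|u|\,dt$ among the admissible solutions with its data. Then there are $\lambda\ge0$ and a vector field $p$ along $x$, not both zero, such that
\begin{equation}\label{max}
\nabla_t^2p+R(p,v)v=0,\qquad \langle p,u\rangle-\lambda\omega|u|=a\,(|p|-\lambda\omega)_+\quad\text{a.e.}
\end{equation}
\end{lem}

\begin{proof}
Choose a smooth orthonormal frame $E_i(t,\cdot)$ near the graph of $x$. Write $u=\sum c_iE_i$, with $(c_i)$ in the closed ball of radius $a$ in $\mathbb R^n$, and apply Pontryagin's maximum principle \cite[Chapter 12]{AS}. The linearized state equation is
\[
\nabla_t^2Y+R(Y,v)v=SY,\qquad SY=\textstyle\sum c_i\nabla_YE_i ,
\]
and $\langle SY,u\rangle=0$ because the frame is orthonormal. Write the adjoint covector as $(Y,\nabla_tY)\mapsto\langle p,\nabla_tY\rangle-\langle w,Y\rangle$. The adjoint equation becomes $\nabla_tp=w$, $\nabla_tw=-R(p,v)v+S^*p$, and the maximum condition is the second equation in (\ref{max}). By that condition, at almost every time either $u=0$ or $p$ is a multiple of $u$. In both cases $S^*p=0$.
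\end{proof}

\begin{lem}\label{reach}
Let $(u,x,T)$ be admissible, and suppose that on some open interval $u$ is continuous with $|u|<a$. Then all data $(z_0',z_1',T')$ close to its data $(z_0,z_1,T)$ have admissible solutions, whose fuel tends to $F(u)$ as $(z_0',z_1',T')\to(z_0,z_1,T)$.
\end{lem}

\begin{proof}
Choose $t_1<t_2$ in that interval with $x([t_1,t_2])$ in one chart. On $[0,t_1]$, start from $z_0'$ and use the same components of $u$ in an orthonormal frame as above. On the last $T-t_2$ units of time, do the same backwards from $z_1'$. There remains a gap of length close to $t_2-t_1$, with end states close to $z(t_1)$ and $z(t_2)$. Fill it with $x|_{[t_1,t_2]}$, affinely reparametrized, plus the cubic polynomial in the chart that corrects the end states. This change tends to zero in $C^2$, so the bound $|u|<a$ persists in the gap and the fuel converges.
\end{proof}

\subsection{The case of nonpositive curvature}

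\begin{proof}[Proof of Theorem \ref{neg}]
Let $p$ solve the first equation in (\ref{max}), and put $w=\nabla_tp$. Where $p\neq0$,
\[
\frac{d^2}{dt^2}|p|=\frac{|w|^2-\langle w,p/|p|\rangle^2-R(p,v,v,p)}{|p|}\ge0 .
\]
Unless $p\equiv0$, the zeros of $p$ are isolated, and they are minima of $|p|$. Hence $|p|$ is convex on $[0,T]$. If $\lambda=0$ in Lemma \ref{pmp}, then $|u|=a$ almost everywhere, which is the burn--coast--burn type with $t_1=t_2$. Otherwise we normalize $\lambda=1$.

(i) Let $F_*$ be the least fuel for the given data, and let $u_j$ be a minimizer for the weight $\omega_j=1+t(T-t)/j$. The function $|p|-\omega_j$ is strictly convex, so $u_j$ is of burn--coast--burn type, with switching times $t_1^j\le t_2^j$. Moreover $F(u_j)\le(1+T^2/j)F_*$. Pass to a subsequence along which the solutions converge and $t_i^j\to t_i$. The limit control $u$ vanishes on $(t_1,t_2)$, so
\[
F_*\le F(u)\le a(t_1+T-t_2)=\lim F(u_j)\le F_* .
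\]
Thus $F(u)=F_*$, and $|u|=a$ almost everywhere outside $(t_1,t_2)$.

(ii) A Pareto optimal solution minimizes fuel for its data, so Lemma \ref{pmp} applies with $\omega=1$. If the convex function $|p|-1$ has at most two zeros, the solution is of burn--coast--burn type. Otherwise $|p|\ge1$ everywhere and $|p|=1$ on an interval. Then (\ref{ext}) holds with $\alpha=|u|$, and on that interval $s_2=0$. Since the curvature is negative, $w=0$ and $v$ is a multiple of $p$ there. For the same function $\alpha$, the motion along the geodesic tangent to $p$, with $p$ its unit tangent and $w=0$, also solves (\ref{ext}). The two solutions coincide by uniqueness.
\end{proof}

\subsection{Proof of Theorem \ref{suf}}

Choose $\mathcal N$ small and relatively compact, with $B$, $\mu$ and $|p|$ bounded below on it by positive constants. Below, $T_0$ is small. The constants $C$, $c_1$ and those implicit in $O(\cdot)$ do not depend on $T$, on the extremal, or on the competitor $(u,x,T')$. Put $r=|p|$ and $e=p/r$, so that $\bar u=\alpha e$.

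\medskip
\noindent\emph{Step 1: moving Fermi coordinates.}
Choose an orthonormal basis $E_1,\dots,E_{n-1}$ of $e^\perp$ that depends smoothly on $(\bar x,e)$, and use it to identify $e^\perp$ with $\mathbb R^{n-1}$. For small $q=(\xi,y)\in\mathbb R\times\mathbb R^{n-1}$, define $\Psi(t,q)$ as follows. Start at $\exp_{\bar x(t)}y$ and move a signed distance $\xi$ along the geodesic normal to the hypersurface $\exp_{\bar x(t)}(e(t)^\perp)$. The normal is oriented to equal $e(t)$ at $y=0$. With $N=\partial_\xi\Psi$ and $\Psi_i=\partial_{y_i}\Psi$, we have
\begin{equation}\label{fermi}
|N|=1,\qquad \nabla_\xi N=0,\qquad \langle N,\Psi_i\rangle=0,\qquad \nabla_{y_i}N\big|_{q=0}=0 .
\end{equation}
The third identity is the Gauss lemma. The fourth holds because the second fundamental form of the hypersurface vanishes at $\bar x(t)$.

The map $\Psi$ is a smooth function of $(\bar x(t),e(t),q)$. The first time derivative of $(\bar x,e)$ is a smooth function of $\bar\zeta$, and the second is a smooth function of $(\bar\zeta,\alpha)$. No higher time derivative will occur. So the formulas below hold for almost every $t$, and their coefficients have uniformly bounded derivatives in $(q,\dot q)$.

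For small $T_0$ we can write $x(t)=\Psi(t,q(t))$ on $[0,T']$. Since $q(0)=\dot q(0)=0$ and $\ddot q$ is bounded,
\begin{equation}\label{small}
|q|+|\dot q|\le CT .
\end{equation}
Differentiating twice and using $\nabla_\xi N=0$, we get
\[
u=\ddot\xi N+\sum_i\ddot y_i\Psi_i+2\dot\xi Z+W,
\]
where, with $t$-derivatives taken at fixed $q$,
\[
Z=\nabla_tN+\sum_i\dot y_i\nabla_{y_i}N,\qquad
W=\nabla_t\partial_t\Psi+2\sum_i\dot y_i\nabla_t\Psi_i+\sum_{i,j}\dot y_i\dot y_j\nabla_{y_i}\Psi_j .
\]
Neither $Z$ nor $W$ contains $\dot\xi$, and $Z\perp N$. Taking components gives
\begin{align}
\langle u,N\rangle&=\ddot\xi+G(t,\xi,y,\dot y),\label{long}\\
dy(u)&=\ddot y+2\dot\xi\,\Gamma(t,\xi,y,\dot y)+\Theta(t,\xi,y,\dot y),\label{trans}
\end{align}
with $G=\langle W,N\rangle$, $\Gamma=dy(Z)$ and $\Theta=dy(W)$. The essential point is that $\dot\xi$ does not occur in (\ref{long}). At $(\xi,y,\dot y)=0$ we have $G=\alpha$, $\Theta=0$ and $\Gamma=b$, where $b=\nabla_te\in e^\perp$. The function $b$ is uniformly Lipschitz in $t$, being a smooth function of $\bar\zeta$.

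\medskip
\noindent\emph{Step 2: the transversal variables.}
Put $u^\perp=u-\langle u,N\rangle N$, $\pi=\dot y+2\xi b$, and
\[
m=\max_{[0,T']}(|y|+|\pi|),\qquad D=\int_0^{T'}(|u|-\langle u,N\rangle)\,dt,\qquad Q=\int_0^{T'}\xi^2dt .
\]
By (\ref{trans}), $\dot\pi=dy(u^\perp)-2\dot\xi(\Gamma-b)-\Theta+2\xi\dot b$. Hence
\[
|\dot y|+|\dot\pi|\le C\big(|y|+|\pi|+|\xi|+|u^\perp|\big).
\]
Also $|u^\perp|^2\le2a(|u|-\langle u,N\rangle)$. The Gronwall and Cauchy--Schwarz inequalities give
\begin{equation}\label{mest}
m^2\le CT(D+Q).
\end{equation}

\medskip
\noindent\emph{Step 3: expansion of (\ref{long}).}
Let $Y=\xi e+\sum y_iE_i$, a vector field along $\bar x$. It is the variation field of the curves $\Psi(t,\varepsilon q(t))$ at $\varepsilon=0$. The covariant $\varepsilon$-derivative of their acceleration is $\nabla_t^2Y+R(Y,\bar v)\bar v$, and that of $N$ is orthogonal to $\bar u$. This identifies the linear part of (\ref{long}):
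\begin{equation}\label{taylor}
\langle u,N\rangle=\alpha+\langle e,\nabla_t^2Y+R(Y,\bar v)\bar v\rangle+G_2(t;\xi,y,\dot y)+O\big((|\xi|+|y|+|\dot y|)^3\big),
\end{equation}
where $G_2$ is the quadratic term in the Taylor expansion of $G$.

We compute $G_2(t;\xi,0,\eta)$ for fixed $t$ and $\eta\in e^\perp$. Consider the map $(\tau,\xi)\mapsto\Psi(\tau,\xi,(\tau-t)\eta)$, and let $J$ be its $\tau$-derivative. At $\tau=t$, the field $J$ is a Jacobi field in $\xi$, and by (\ref{fermi})
\[
J(0)=\bar v+\eta,\qquad \nabla_\xi J(0)=b,\qquad f(\xi):=G(t,\xi,0,\eta)=\langle N,\nabla_\tau J\rangle .
\]
The value $f(0)$ is affine in $\eta$, because $\langle N,\nabla_{y_i}\Psi_j\rangle=0$ at $q=0$. Since $\nabla_\xi J=\nabla_\tau N$ and $|N|=1$,
\[
f'(\xi)=R(N,J,J,N)+\langle N,\nabla_\tau\nabla_\tau N\rangle=R(N,J,J,N)-|\nabla_\xi J|^2 .
\]
The Jacobi equation then gives
\[
f''(\xi)=(\nabla_NR)(N,J,J,N)+4R(N,J,\nabla_\xi J,N).
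\]
Therefore
\[
G_2(t;\xi,0,\eta)=2\xi R(e,\bar v,\eta,e)+\tfrac12\xi^2\big[(\nabla_eR)(e,\bar v,\bar v,e)+4R(e,\bar v,b,e)\big].
\]
Set $\eta=-2\xi b$ and use $w=\dot re+rb$. This yields
\[
G_2(t;\xi,0,-2\xi b)=\tfrac12\xi^2\big[(\nabla_eR)(e,\bar v,\bar v,e)-4R(e,\bar v,b,e)\big]=\frac{B(\bar\zeta)}{2r^2}\,\xi^2 .
\]
Now $(\xi,y,\dot y)=(\xi,0,-2\xi b)+(0,y,\pi)$. Multiply (\ref{taylor}) by $r$, and use (\ref{ext}) and (\ref{small}). We obtain
\begin{equation}\label{key}
r(\langle u,N\rangle-\alpha)\ge\frac d{dt}\big(\langle p,\nabla_tY\rangle-\langle w,Y\rangle\big)+\frac B{2r}\xi^2-C\big(|\xi|m+m^2+T\xi^2\big).
\end{equation}

\medskip
\noindent\emph{Step 4: conclusion.}
In the identity
\[
|u|-\alpha=(1-r)(|u|-\alpha)+r(|u|-\langle u,N\rangle)+r(\langle u,N\rangle-\alpha),
\]
the first term on the right is nonnegative by (\ref{law}). By (\ref{mest}), the error in (\ref{key}) has integral at most $CT(D+Q)$. Hence, for some $c_1>0$,
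\begin{equation}\label{sum}
\int_0^{T'}(|u|-\alpha)\,dt\ge\big(\langle p,\nabla_tY\rangle-\langle w,Y\rangle\big)(T')+(c_1-CT)(D+Q).
\end{equation}

Put $h=T-T'$ and $\bar z=(\bar x,\bar v)$. The pair $(Y,\nabla_tY)(T')$ is a smooth function of $\bar\zeta(T')$ and of the state $z(T')$. It vanishes when $z(T')=\bar z(T')$. Its differential in $z(T')$ at that point is the splitting of a tangent vector of $TM$ into horizontal and vertical parts. Since $z(T')=\bar z(T)$,
\[
Y(T')=h\,\bar v(T')+O(h^2),\qquad \nabla_tY(T')=e(T')\int_{T'}^T\alpha\,dt+O(h^2).
\]
By (\ref{law}), $(r-1)\alpha=a(r-1)_+$. So the boundary term in (\ref{sum}) equals
\[
\int_{T'}^T\big(r\alpha-\langle\bar v,w\rangle\big)dt+O(h^2)=\int_{T'}^T(\alpha+\mu)\,dt+O(h^2).
\]
It follows that
\[
F(u)-F(\bar u)\ge\big(\inf\nolimits_{\mathcal N}\mu-CT\big)h+(c_1-CT)(D+Q).
\]
Finally, $\rho(x,\bar x)\le|\xi|+m$, so $\int_0^{T'}\rho(x,\bar x)^2dt\le C(D+Q)$. This proves (\ref{growth}) when $T_0$ is small. \qed

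\subsection{The case of a positively curved plane}

\begin{proposition}\label{exist}
Under the assumption of Theorem \ref{pos}, there is a Fuller point whose base point is at distance less than $\sqrt{7/k_0}$ from $x_0$.
\end{proposition}

\begin{proof}
Let $\ell=\sqrt{7/k_0}$. By completeness, there is a unit speed geodesic $\gamma:[-\ell,\ell]\to M$ with $\gamma(0)=x_0$ and $\dot\gamma(0)$ in the given plane. For a parallel unit field $E\perp\dot\gamma$, put $k_E(t)=R(E,\dot\gamma,\dot\gamma,E)$. Maximize
\[
(\ell^2-t^2)^2\,k_E(t)
\]
over all such $E$ and all $|t|\le\ell$. The maximum is at least $\ell^4k_0>0$, so it is attained at some $(E,t_*)$ with $|t_*|<\ell$. Write $v=\dot\gamma(t_*)$ and $d=\ell^2-t_*^2$, and let $k,k',k''$ be the values of $k_E$ and its first two derivatives at $t_*$.

Maximality in $E$ gives $R(E,v)v=kE$. We also have $kd^2\ge k_0\ell^4=7\ell^2$, and $k_E(t)\le kd^2(\ell^2-t^2)^{-2}$ with equality at $t_*$. Comparing derivatives at $t_*$, we get
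\[
|k'|=\frac{4|t_*|k}d\le\frac4{\sqrt7}\,k^{3/2},\qquad k''\le\frac{(4\ell^2+20t_*^2)\,k}{d^2}\le\frac{24}7k^2<4k^2 .
\]
So there is $\theta\in(-\pi/2,\pi/2)$ with $k'=-4k^{3/2}\sin\theta$. The number $\beta=(\nabla_ER)(E,v,v,E)$ is odd in $E$, whereas $k_E$ is even. Replacing $E$ by $-E$ if necessary, we may assume $\beta\ge0$. At $x=\gamma(t_*)$, set
\[
p=\cos\theta\,E+\sin\theta\,v,\qquad w=\sqrt k\cos\theta\,(\sin\theta\,E-\cos\theta\,v).
\]
Then $|p|=1$, $\langle p,w\rangle=0$ and $|w|^2=k\cos^2\theta=R(p,v,v,p)$. Thus $s_0=s_1=s_2=0$. Moreover,
\begin{align*}
s_3&=-\cos^2\theta\,(4k^{3/2}\sin\theta+k')=0,\\
\mu&=\sqrt k\cos^2\theta>0,\\
A&=\cos^2\theta\,\big(4k^2-4k^2\sin^2\theta-6k'\sqrt k\sin\theta-k''\big)\\
&=\cos^2\theta\,\big(4k^2+20k^2\sin^2\theta-k''\big)>0.
\end{align*}
Since $R(p,v,w,p)=-k^{3/2}\cos^2\theta$, we also have
\[
B=\cos^2\theta\,\big(\beta\cos\theta+k'\sin\theta+4k^{3/2}\big)=\cos^3\theta\,\big(\beta+4k^{3/2}\cos\theta\big)>0 .
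\]
Replacing $(v,w)$ by $(\sigma v,\sigma w)$, with $\sigma>0$, multiplies $s_i$ by $\sigma^i$, $A$ by $\sigma^4$, and $B$ and $\mu$ by $\sigma^2$. For small $\sigma$ we get $A<aB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Let $\zeta_*$ be given by Proposition \ref{exist}, and let $\mathcal N$ and $T_0$ be given by Theorem \ref{suf}. Shrink $\mathcal N$ so that it is open and relatively compact, lies over the ball of radius $3/\sqrt{k_0}$ about $x_0$, and satisfies
\[
\mu>0,\qquad \kappa\le A\le aB-\kappa\qquad\text{on }\mathcal N
\]
for some $\kappa>0$. By (\ref{law}) and (\ref{chain}), the function $s_0$ along any extremal in $\mathcal N$ satisfies the hypotheses of Lemma \ref{ode}, with uniform constants. The quantity $\Lambda$ in that lemma is a continuous function on $\mathcal E$.

\medskip
\noindent\emph{Step 1: extremals through a Fuller point.}
Extremals are the solutions of a differential inclusion whose right-hand side is upper semicontinuous, with nonempty compact convex values. So they exist locally in both time directions, they can be continued while they stay in a compact set, and their uniform limits are extremals \cite[\S7]{Fi}. Their speed is bounded in $\mathcal N$. Fix an open neighborhood $\mathcal N'$ of $\zeta_*$ with closure in $\mathcal N$. Choose $\delta\in(0,T_0/4)$ so small that, within time $\delta$, extremals through $\zeta_*$ stay in $\mathcal N'$, and extremals through points of $\mathcal N'$ stay in a fixed compact subset of $\mathcal N$.

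Let $(x,v,p,w)\in\mathcal N'$ be a Fuller point. At the point $(x,v,(1+\frac1j)p,(1+\frac1j)w)$ we have $s_0>0$ and $s_1=s_2=s_3=0$. For large $j$, take an extremal on $[-\delta,\delta]$ that passes through this point at time $0$. By parts (b) and (a) of Lemma \ref{ode}, it satisfies $|t|\le C_0(\Lambda(t)+\Lambda(0))$. Let $j\to\infty$ along a subsequence. We obtain an extremal that passes through the Fuller point at time $0$ and has $\Lambda(t)>0$ for $0<|t|\le\delta$.

\medskip
\noindent\emph{Step 2: a reference solution.}
Solve (\ref{ext}) from $\zeta_*$ for time $\delta$ with the smooth feedback $\alpha=A/B\in(0,a)$. By (\ref{chain}), all the $s_i$ remain zero. So this is an extremal, and it ends at a Fuller point in $\mathcal N'$. Using Step 1, attach an arc of duration $\delta$ that arrives at its initial point and one that leaves its final point. The result is an extremal $\bar\zeta=(\bar x,\bar v,\bar p,\bar w):[0,3\delta]\to\mathcal N$ along which $\Lambda$ vanishes exactly on $[\delta,2\delta]$. Let $\bar u$ be its control.

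\medskip
\noindent\emph{Step 3: nearby data.}
We claim that all data close to those of $(\bar u,\bar x,3\delta)$ are realized by an extremal in $\mathcal N$ of Fuller type. It suffices to prove this along a subsequence of any sequence of data that converges to those of $(\bar u,\bar x,3\delta)$.

By Lemma \ref{reach}, for large $j$ the $j$-th data have fuel minimizers $(u_j,x_j,T_j)$, and $\limsup F(u_j)\le F(\bar u)$. Pass to a convergent subsequence. Its limit has fuel at most $F(\bar u)$, so by Theorem \ref{suf} it is the reference solution. Hence $F(u_j)\to F(\bar u)$.

Take $(\lambda_j,p_j)$ from Lemma \ref{pmp} with $\omega=1$, normalized by $\lambda_j+|p_j(0)|+|\nabla_tp_j(0)|=1$. Along a further subsequence, $\lambda_j\to\lambda$ and $(p_j,\nabla_tp_j)\to(p,\nabla_tp)$ uniformly. Here $(\lambda,p)\ne0$, and $p$ solves the first equation in (\ref{max}) along $\bar x$. Integrating the second equation and passing to the limit gives
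\[
\int_0^{3\delta}\big(\langle p,\bar u\rangle-\lambda|\bar u|\big)\,dt=\int_0^{3\delta}a\,(|p|-\lambda)_+\,dt .
\]
The integrand on the right is the maximum of $\langle p,u\rangle-\lambda|u|$ over $|u|\le a$. So $\bar u$ attains this maximum almost everywhere. On $(\delta,2\delta)$ we have $0<|\bar u|<a$, which forces $p=\lambda\bar u/|\bar u|=\lambda\bar p$. As $p$ and $\bar p$ solve the same linear equation, $p=\lambda\bar p$ everywhere, and therefore $\lambda>0$. Consequently, for large $j$,
\[
\zeta_j=(x_j,\,v_j,\,p_j/\lambda_j,\,\nabla_tp_j/\lambda_j)
\]
is an extremal in $\mathcal N$ on $[0,T_j]$, and $\zeta_j\to\bar\zeta$ uniformly.

For large $j$, the function $\Lambda(\zeta_j)$ is positive at $0$ and at $T_j$, and it tends to zero uniformly on $[\delta,2\delta]$. By Lemma \ref{ode}(a), it has a zero in $(\delta,4\delta/3)$ and a zero in $(5\delta/3,2\delta)$. Hence its zero set is an interval $[t_1,t_2]$ with $0<t_1<t_2<T_j$. On this interval (\ref{chain}) gives $\alpha=A/B$, so $u_j$ is smooth and $0<|u_j|<a$. Outside it, Lemma \ref{ode}(c) and (\ref{law}) give the switching behavior in Definition \ref{types}(ii). This proves the claim. Let $\mathcal O$ be an open neighborhood of the reference data on which the claim holds and $T<T_0$.

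\medskip
\noindent\emph{Step 4: optimality and uniqueness.}
Fix data in $\mathcal O$, and let $(u,x,T)$ be the solution from Step 3. By Theorem \ref{suf} it is Pareto optimal, and every other admissible solution $(u',x',T)$ with the same data has $F(u')>F(u)$. Apply Lemma \ref{reach} to $(u,x,T)$. It gives an admissible solution joining the same states, with time less than $T$ and fuel less than $F(u')$. So $(u',x',T)$ is not weak Pareto optimal.
\end{proof}

\section{Appendix}\label{app}

The next lemma isolates the behavior of the switching function. Its proof uses the weighted homogeneity that is familiar from Fuller's problem \cite{ZB}.

\begin{lem}\label{ode}
Let $I$ be a compact interval and $s_0\in W^{4,\infty}(I)$. Write $s_i$ for the $i$-th derivative of $s_0$. Suppose that, for some $K,\kappa>0$,
\[
|s_4|\le K,\qquad s_0s_4\le-\kappa|s_0|\qquad\text{a.e.}
\]
Put $\Lambda=(s_0^6+s_1^8+s_2^{12}+s_3^{24})^{1/24}$. There is a constant $C_0$, depending only on $K$ and $\kappa$, for which the following hold.
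\begin{enumerate}
\item[(a)] If $\Lambda>0$ on $(t_1,t_2)$, then $t_2-t_1\le C_0(\Lambda(t_1)+\Lambda(t_2))$. In particular, the zero set of $\Lambda$ is connected.
\item[(b)] If $s_0\ne0$ and $s_1=s_2=s_3=0$ at some time, then $\Lambda$ has no zero in $I$.
\item[(c)] Suppose that $\Lambda(t_*)=0$ and $\Lambda>0$ on $(t_*,t^*]$. For small $\varepsilon>0$, the function $s_0$ has finitely many zeros in $[t_*+\varepsilon,t^*]$, and its number of sign changes there lies between two positive constant multiples of $\log(1/\varepsilon)$. The same holds with time reversed.
\end{enumerate}
\end{lem}

\begin{proof}
Constants depend only on $K$ and $\kappa$. We have $|s_i|\le\Lambda^{4-i}$ for $i\le3$, and at each time
\begin{equation}\label{big}
|s_i|\ge\tfrac12\Lambda^{4-i}\quad\text{for some }i\le3 .
\end{equation}
Differentiation gives $|\dot\Lambda|\le C_1:=2+K$ where $\Lambda>0$, so $\Lambda$ is $C_1$-Lipschitz. Almost everywhere on $\{\Lambda>0\}$,
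\begin{align*}
(s_0s_3-s_1s_2)'&=s_0s_4-s_2^2\le-\kappa|s_0|-s_2^2,\\
(s_2s_3^3)'&=s_3^4+3s_2s_3^2s_4\ge\tfrac12s_3^4-\tfrac92K^2s_2^2,\\
(s_0s_1\Lambda^{-2})'&\ge s_1^2\Lambda^{-2}-(1+2C_1)|s_0| .
\end{align*}
For a small fixed $\nu\in(0,1)$, define
\[
\Phi=s_0s_3-s_1s_2-\nu\,(s_2s_3^3+s_0s_1\Lambda^{-2}),
\]
with $\Phi=0$ where $\Lambda=0$. Then $\Phi$ is continuous and $|\Phi|\le4\Lambda^5$. By the three estimates above and (\ref{big}),
\[
\dot\Phi\le-c\,\big(|s_0|+s_1^2\Lambda^{-2}+s_2^2+s_3^4\big)\le-c'\Lambda^4\qquad\text{a.e. on }\{\Lambda>0\}.
\]

(a) On $(t_1,t_2)$, the function $\Phi$ is strictly decreasing, so it has at most one zero. Away from that zero, the real fifth root $\Phi^{1/5}$ has derivative at most $-c''<0$. Hence
\[
c''(t_2-t_1)\le\Phi(t_1)^{1/5}-\Phi(t_2)^{1/5}\le4^{1/5}\big(\Lambda(t_1)+\Lambda(t_2)\big).
\]

(b) At the given time, $\Phi=0$ and $\Lambda>0$. If $\Lambda$ had a zero, $\Phi$ would also vanish at the nearest one, and it would be strictly monotone in between. This is impossible.

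(c) Take $t_*=0$. By (a) and the Lipschitz bound, $t/C_0\le\Lambda(t)\le C_1t$ on $(0,t^*]$. For such $t$, choose $i$ as in (\ref{big}). Then $|s_i(t)|\ge ct^{4-i}$, while $|s_{i+1}|\le Ct^{3-i}$ on $[t,2t]\cap I$. So $s_i$ has no zero in $[t,(1+\gamma)t]\cap I$ for a fixed $\gamma>0$. By Rolle's theorem, $s_0$ has at most three zeros there. This gives finiteness and the upper bound.

Suppose that $s_0\ge0$ on $[t,Lt]\subset(0,t^*]$, where $L>1$. Then $s_4\le-\kappa$ almost everywhere on this interval, and Taylor's formula gives
\[
0\le s_0(Lt)\le CL^3t^4-\frac\kappa{24}(L-1)^4t^4 .
\]
This fails for a large fixed $L$. The case $s_0\le0$ is symmetric. So $s_0$ changes sign in every such interval, which gives the lower bound. Finally, the hypotheses are invariant under time reversal.
\end{proof}

\begin{rem}\label{inv}
We justify the comment on \cite{D} made in the introduction; it is not used in the proofs. Consider a system $\dot x=f(t,x,u)$ with adjoint covector $p$, and let $X$ be the linearized state for a control variation $\delta u$. These objects do not depend on the metric. The terms of the second-order expression in \cite[Theorem 2.2]{D} that involve the connection are
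\[
\int_0^T p\Big(\nabla^2f(X,X)+R(f,X)X+2\nabla_X(f_u\,\delta u)\Big)dt
\]
and the covariant Hessian of the endpoint Lagrangian. The sum $\nabla^2f(X,X)+R(f,X)X$ is the Lie derivative $(\mathcal L_f\nabla)(X,X)$. A change of metric replaces $\nabla$ by $\nabla+S$, where $S$ is a symmetric $(1,2)$-tensor. This adds
\[
p\big((\mathcal L_fS)(X,X)+2S(X,f_u\,\delta u)\big)=\frac d{dt}\,p\big(S(X,X)\big)
\]
to the integrand. By the transversality conditions, it subtracts $\big[p(S(X,X))\big]_0^T$ from the endpoint Hessian. The two changes cancel.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ABM} A. Agrachev, I. Beschastnyi and M. Motta, \emph{Singular extremals of optimal control problems with $L^1$ cost}, arXiv:2511.21527.

\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{BS} F. Boarotto and M. Sigalotti, \emph{Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities}, Ann. Inst. H. Poincar\'e C 36 (2019), 327--346.

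\bibitem{CCC} Z. Chen, J.-B. Caillau and Y. Chitour, \emph{$L^1$-minimization for mechanical systems}, SIAM J. Control Optim. 54 (2016), 1245--1265.

\bibitem{CP} F. Chittaro and L. Poggiolini, \emph{Singular extremals in $L^1$ optimal control problems: sufficient optimality conditions}, arXiv:2101.11281.

\bibitem{D} L. Deng, \emph{Second-order necessary optimality conditions for multi-objective optimal control problems on Riemannian manifolds}, arXiv preprint, February 2025.

\bibitem{DZ} L. Deng and X. Zhang, \emph{Second order necessary conditions for endpoints-constrained optimal control problems on Riemannian manifolds}, J. Differential Equations 272 (2021), 854--910.

\bibitem{Fi} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem{Fu} A. T. Fuller, \emph{Relay control systems optimized for various performance criteria}, Proc. First IFAC World Congress (Moscow, 1960), vol. 1, Butterworths, 1961.

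\bibitem{G} B. S. Goh, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control 4 (1966), 716--731.

\bibitem{KKM} H. J. Kelley, R. E. Kopp and H. G. Moyer, \emph{Singular extremals}, in Topics in Optimization, Academic Press, 1967, 63--101.

\bibitem{K} I. Kupka, \emph{The ubiquity of Fuller's phenomenon}, in Nonlinear Controllability and Optimal Control, Dekker, 1990, 313--350.

\bibitem{L} D. F. Lawden, \emph{Optimal Trajectories for Space Navigation}, Butterworths, 1963.

\bibitem{LY} H. B. Lawson and S.-T. Yau, \emph{Compact manifolds of nonpositive curvature}, J. Differential Geom. 7 (1972), 211--228.

\bibitem{M} C. Marchal, \emph{Chattering arcs and chattering controls}, J. Optim. Theory Appl. 11 (1973), 441--468.

\bibitem{R} H. M. Robbins, \emph{Optimality of intermediate-thrust arcs of rocket trajectories}, AIAA J. 3 (1965), 1094--1098.

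\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\end{thebibliography}
\end{document}
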